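\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title{Robustness Cannot be Approximated by Regularization:\\
Sharp Rates Along the Whole Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a binary linear classifier is exactly a regularized problem. Robin, Pinot and Chevaleyre recently showed that this identity has no analogue for two-layer networks. Their result leaves open whether some regularizer, although different from the adversarial gap, could produce models that are nearly as good. We prove that none of the data-independent or loss-monotone ones can. On datasets whose optimal adversarial cross-entropy is at most $\rho$, every model on the regularization path of a data-independent regularizer can be forced to have adversarial risk at least $\rho^{1/2+\varepsilon}$. For regularizers that increase with the losses of the examples, a class containing the exact linear formula, the bound is $(\frac12-\varepsilon)\rho\log_2(1/\rho)$. Both occurrences of $1/2$ are optimal. The bounds hold for every norm, every attack radius, and every architecture, of any depth, that contains the two-layer networks of width $m$ on $\R^d$, for $m\ge6$, $d\ge3$ and $md$ above a constant depending on $\varepsilon$. They persist when the regularizer is chosen after seeing the data from a list of $\rho^{-\kappa md}$ candidates, with $\kappa=\kappa(\varepsilon)>0$. Six neurons in dimension three already rule out every constant approximation factor.
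\end{abstract}

\section{Introduction}

Small, carefully chosen perturbations of the input can change the prediction of an accurate classifier \citep{szegedy,goodfellow}. Standard training does not account for them. Given a model $f:\Theta\times\R^d\to\R^K$ with cross-entropy loss $\cL(\theta,x,y)$, it minimizes the risk
\[
\cR(\cD;\theta):=\mathbb{E}_{(x,y)\sim\cD}[\cL(\theta,x,y)].
\]
Adversarial training \citep{madry} targets the adversarial risk, defined for a norm $\|\cdot\|$ and a radius $\delta>0$ by
\[
\cR_\delta(\cD;\theta):=\mathbb{E}_{(x,y)\sim\cD}[\cL_\delta(\theta,x,y)],
\qquad
\cL_\delta(\theta,x,y):=\sup_{\|x'-x\|\le\delta}\cL(\theta,x',y).
\]
The inner supremum is expensive, and one would like to minimize $\cR+\lambda\Omega$ in its place, for a regularizer $\Omega$ that involves no attack on the data.

\textbf{Exact rewritings.}
For a binary linear model with logistic loss $L$, the adversarial loss is $L(y\langle x,\theta\rangle-\delta\|\theta\|_*)$. Identities of this kind underlie the linear theory \citep{xu,blanchet,ribeiro}. Nonlinear counterparts exist, but they use input derivatives or neighborhoods of the data points \citep{roth,bungert}. \citet{robin} proved that simpler counterparts do not exist for two-layer networks with $m\ge3$ neurons in dimension $d\ge3$. They consider data-independent regularizers and \emph{loss-modulated} ones,
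\begin{equation}\label{eq:modulated}
\Omega(\cD;\theta)=\mathbb{E}_\cD\bigl[\phi\bigl(\partial_z\ell(y,f(\theta,x))\cdot H(\theta)\bigr)\bigr],
\end{equation}
where $\ell(y,z)$ is the cross-entropy of the logits $z$, $\phi$ is convex, and $H$ is matrix-valued. For each such $\Omega$ they find a dataset on which $\Omega$ is not an increasing affine function of the linearized gap $A:=\lim_{\delta\to0}\cA_\delta/\delta$, where $\cA_\delta:=\cR_\delta-\cR$.

\textbf{What happens without an exact rewriting?}
Two objectives can differ and still select equally good models. Moreover, a practitioner tunes $\lambda$ on the data, tries several regularizers, and keeps the most robust outcome. Non-equivalence says nothing about that outcome, and \citet[Section~5]{robin} accordingly point to inequivalent surrogates with a bounded suboptimality factor as a possible way forward. We therefore ask how small an adversarial risk regularization can guarantee when
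\[
\OPT(\cD):=\inf_{\theta\in\Theta}\cR_\delta(\cD;\theta)\le\rho .
\]

\textbf{Our contributions.}
We answer this question for data-independent regularizers and for \emph{monotone} ones, which may depend on $\theta$ arbitrarily but cannot increase when the losses of the examples decrease.

\begin{center}
\begin{tabular}{lcc}
\toprule
Regularizer & Unavoidable (Theorem~\ref{thm:main}) & Achievable (Theorem~\ref{thm:upper})\\
\midrule
data-independent & $\rho^{1/2+\varepsilon}$ & $5\sqrt\rho\,\log(1/\rho)$\\
monotone & $(\frac12-\varepsilon)\,\rho\log_2(1/\rho)$ & $\frac12\rho\log_2(1/\rho)+5\rho$\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds hold for \emph{every} minimizer at \emph{every} $\lambda$, at any fixed radius $\delta$, and require no regularity of $\Omega$. They cover deep networks, for which \citet{robin} give only experimental evidence. They also allow the choice of regularizer to carry on the order of $md\log(1/\rho)$ bits about the dataset. The upper bounds are attained by wide two-layer networks with two classes. Thus the best approximation factor of a monotone regularizer is $1$ for binary linear models, unbounded for six neurons, and $(\frac12+o(1))\log_2(1/\rho)$ for wide networks.

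We also treat regularizers with arbitrary dependence on the predictions. None preserves even the order of the adversarial gap (Proposition~\ref{prop:reversal}), which contains all three impossibility results of \citet{robin}. With two classes, the logarithmic lower bound extends in a weaker form to any single objective of this kind (Theorem~\ref{thm:general}).

\textbf{Related techniques.}
Pareto optimality of a loss and an arbitrary regularizer was used by \citet{dauber} to study implicit bias. Conflicting preferences are also a standard obstruction to regularization in multiclass learning; see \citet{hou}. Our counting lemma is a variant of the skew set-pair inequalities of \citet{frankl} and \citet{alon}, proved by the usual triangularity argument. Our networks select points with thin slabs, as in the memorization constructions of \citet{baum} and \citet{bubeck}. The upper bounds use the conflict graph of \citet{bhagoji} and the distance-based classifiers of \citet{luxburg} and \citet{yang}.

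\textbf{Notations.}
We set $[n]=\{0,\dots,n-1\}$, and $\log$ is the natural logarithm. A \emph{dataset} is a finitely supported distribution on $\R^d\times[K]$, with $K\ge2$. Two of the labels are called $+$ and $-$. The softmax of $f(\theta,x)$ is $\pi(\theta,x)$, so that $\cL(\theta,x,y)=-\log\pi_y(\theta,x)$. An $\eta$-minimizer of a function is a point whose value is within $\eta$ of the infimum.

\section{Preliminaries}

Let $\sigma$ be continuous, with $\sigma(u)=\max(0,u)$ whenever $|u|>\varepsilon_0$, for some $\varepsilon_0>0$. This includes ReLU and the smoothed ReLU of \citet{robin}. Let $\cN_m$ be the set of networks
\[
x\mapsto\sum_{i\in[m]}a_i\,\sigma(w_i\cdot x),\qquad a_i\in\R^K,\ w_i\in\R^d .
\]
A \emph{model class} is any set $\Theta$ with a map $f:\Theta\times\R^d\to\R^K$. It \emph{contains} $\cN_m$ if each network in $\cN_m$ equals $f(\theta,\cdot)$ for some $\theta$. Examples are wider two-layer networks, networks with biases and, for ReLU, fully connected networks of any depth with hidden widths at least $m$.

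\textbf{Three families of candidates.}
A regularizer is any real-valued function $\Omega(\cD;\theta)$. Suppose that $\cD$ puts masses $\mu_i$ on examples $(x_i,y_i)$, and that $\cD'$ puts the same masses on $(x_i',y_i)$. We call $\Omega$ \emph{data-independent} if it is a function of $\theta$ alone. We call it \emph{monotone} or \emph{output-based} if, for all such pairs and all $\theta$, it satisfies respectively
\begin{align}
\forall i,\ \cL(\theta,x_i',y_i)\le\cL(\theta,x_i,y_i)
&\quad\Longrightarrow\quad\Omega(\cD';\theta)\le\Omega(\cD;\theta),\tag{M}\\
\forall i,\ \pi(\theta,x_i')=\pi(\theta,x_i)
&\quad\Longrightarrow\quad\Omega(\cD';\theta)=\Omega(\cD;\theta).\tag{O}
\end{align}
Each family is contained in the next. Weight norms and global Lipschitz bounds are data-independent. The exact gap $\mathbb{E}[L(y\langle x,\theta\rangle-\delta\|\theta\|_*)-L(y\langle x,\theta\rangle)]$ of a binary linear model is monotone, since $L$ is convex and decreasing. Every regularizer \eqref{eq:modulated} is output-based, since $\partial_z\ell=\pi-\one_y$. It is also monotone when $K=2$ and $\phi$ is minimal at $0$, as any norm is. Indeed, in that case $\partial_z\ell=(1-\pi_y)(\one_{-y}-\one_y)$, and $\phi$ is nondecreasing along rays from the origin.

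\textbf{The regularization path.}
To treat all regularization strengths at once, define for $\eta>0$
\[
\Path_\eta(\cD;\Omega):=\bigl\{\theta:\ \forall\theta',\ \ \Omega(\cD;\theta')\le\Omega(\cD;\theta)\ \Rightarrow\ \cR(\cD;\theta')\ge\cR(\cD;\theta)-\eta\bigr\}.
\]
This set is nonempty and grows with $\eta$. It contains all $\eta$-minimizers of $\cR+\lambda\Omega$ for all $\lambda\ge0$, and in particular all exact minimizers. It also contains all $\eta$-minimizers of $\cR$ under any constraint $\Omega\le b$.

\section{Rejecting regularizers by reversal of preferences}

We begin with the qualitative obstruction. An output-based regularizer does not notice when an example moves along a level set of the model, while the adversarial gap does.

\begin{proposition}\label{prop:reversal}
Consider two-layer networks with $m\ge2$ and $d\ge2$, and let $\Omega$ be output-based. There is a one-point dataset $\cD$ for which $\Omega(\cD;\cdot)$ is not a strictly increasing function of $\cA_\delta(\cD;\cdot)$, nor of $A(\cD;\cdot)$.
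\end{proposition}

\begin{proof}
Choose $u\ne0$, $w$ and $x$ with $u\cdot x=0$ and $w\cdot x>0$. Scale $x$ so that $w\cdot x'$ and $(w+u)\cdot x'$ exceed $\varepsilon_0$ whenever $\|x'-x\|\le\delta$. Let $\theta$ have the logit $\sigma((w+u)\cdot x')-\sigma(w\cdot x')$ for the label $+$, and zero logits otherwise. This logit equals $u\cdot x'$ on the $\delta$-ball around $x$ and vanishes on the $\delta$-ball around $-x$. Let $\theta'$ be $\theta$ with its first-layer weights negated.

Let $\cD$ and $\cD'$ be the point masses at $(x,+)$ and $(-x,+)$. Both $\cA_\delta$ and $A$ are positive at $(\cD;\theta)$ and $(\cD';\theta')$, and zero at $(\cD;\theta')$ and $(\cD';\theta)$. All logits of both networks vanish at $\pm x$. If $\Omega$ were strictly increasing in either gap on each of the two datasets, we would get
\[
\Omega(\cD;\theta)>\Omega(\cD;\theta')=\Omega(\cD';\theta')>\Omega(\cD';\theta)=\Omega(\cD;\theta).\qedhere
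\]
\end{proof}

Like the arguments of \citet{robin}, this one compares hand-picked parameters that training might never return. To bound the risk of trained models, we must work with whichever parameters the regularizer selects.

\section{Rejecting whole paths by exchange of examples}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,\frac12)$ there are $\kappa,\rho_0>0$ with the following property. Fix $K\ge2$, $m\ge6$, $d\ge3$, a norm on $\R^d$, a radius $\delta>0$ and $\rho\in(0,\rho_0]$. If $\varepsilon\le\frac14$, assume also that $md\ge1/\kappa$. Set $\eta=\rho^2/(md)$. There is a finite set $\cX\subset\R^d$ such that the following holds for every model class containing $\cN_m$ and all regularizers $\Omega_1,\dots,\Omega_N$ with $N\le\rho^{-\kappa md}$.
\begin{enumerate}
\item[(a)] If the $\Omega_n$ are data-independent, some dataset $\cD$ with inputs in $\cX$ has $\OPT(\cD)\le\rho$ and
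\[
\cR_\delta(\cD;\theta)>\rho^{1/2+\varepsilon}\qquad\text{for all }\theta\in\textstyle\bigcup_n\Path_\eta(\cD;\Omega_n).
\]
\item[(b)] If the $\Omega_n$ are monotone, some dataset $\cD$ with inputs in $\cX$ has $\OPT(\cD)\le\rho$ and
\[
\cR_\delta(\cD;\theta)>(\tfrac12-\varepsilon)\,\rho\log_2(1/\rho)\qquad\text{for all }\theta\in\textstyle\bigcup_n\Path_\eta(\cD;\Omega_n).
\]
\end{enumerate}
In both cases the infimum of $\cR_\delta(\cD;\cdot)$ over $\cN_m$ alone is already at most $\rho$.
\end{theorem}

The regularizers may be designed with knowledge of $\rho$, $\delta$, $\cX$, the norm and the architecture. Taking $\varepsilon=1/3$ and $\rho\to0$ gives an unbounded approximation factor for all $m\ge6$ and $d\ge3$. Fixing a small $\rho$ gives an excess risk bounded below by an absolute constant. The list is long enough to name every network whose weights have a small multiple of $\log(1/\rho)$ bits each, when $K\le d$.

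\subsection{Hard datasets and the exchange principle}\label{sec:exchange}

Fix a unit vector $\be$ and a linear form $s$ with $s(\be)=1$ and $|s(x)|\le\|x\|$ for all $x$. Let
\[
k:=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor\Bigl\lfloor\frac{m-2}4\Bigr\rfloor,
\qquad\text{so that}\qquad \frac{md}{36}\le k\le\frac{md}8 .
\]
We place $k$ rows of $q$ sites, in such a way that a network can single out one arbitrary site in each row.

\begin{lemma}[Switching]\label{lem:switch}
For every $q\ge1$ there are points $z_{ij}\in\ker s$, for $i\in[k]$ and $j\in[q]$, and a linear form $\chi$ with values in $[1,3]$ on each ball $B_{ij}:=\{x:\|x-z_{ij}\|\le3\delta\}$, such that the following holds. For all $c\in[q]^k$, all linear forms $u,v$ and all $T\in\R$, some network in $\cN_m$ has on each $B_{ij}$ the logits
\[
f_+=\begin{cases}v&\text{if }j=c_i,\\ u&\text{if }j\ne c_i,\end{cases}
\qquad f_-=0,\qquad f_y=-T\chi\quad\text{for }y\notin\{+,-\}.
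\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Each site carries two \emph{anchors} $z_{ij}\pm\frac32\delta\be$ and two \emph{probes} $x_{ij}^\pm:=z_{ij}\pm\frac12\delta\be$, labeled by their signs. Fix masses $t_+,t_->0$ with $t_++t_-\le\frac12$. For $c\in[q]^k$, the dataset $\cD_c$ has
\begin{itemize}
\item mass $1-t_+-t_-$ spread uniformly over all $2kq$ anchors;
\item mass $t_\pm/k$ on the probe $x^\pm_{ic_i}$, for each row $i$.
\end{itemize}
We have $\pm s\ge\delta/2$ on the $\delta$-ball around an anchor with label $\pm$. Hence, with $u=Ts$ and $T\to\infty$ in Lemma~\ref{lem:switch}, the adversarial loss tends to zero at all anchors of unselected sites, and the other $K-2$ labels become negligible. The anchors of selected sites have total mass at most $1/q$. We refer to these networks as \emph{teachers}; only $v$ remains to be chosen.

Now let $\theta$ be any model, and write $\ell_{ij}^\pm:=\cL(\theta,x_{ij}^\pm,\pm)$ for its ordinary losses at the probes. Each probe is at distance $\delta$ from the anchor with the same site and label, and each anchor has mass at least $1/(4kq)$. Therefore
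\begin{equation}\label{eq:anchors}
\frac1{kq}\sum_{i,j}(\ell_{ij}^++\ell_{ij}^-)\le4\,\cR_\delta(\cD_c;\theta).
\end{equation}
The two probes of a site are also at distance $\delta$ from each other. At $x_{ij}^\pm$, the opposite label has probability at most $1-\exp(-\ell_{ij}^\pm)\le\ell_{ij}^\pm$. Therefore
\begin{equation}\label{eq:conflict}
\cL_\delta(\theta,x_{ij}^\mp,\mp)\ge\log(1/\ell_{ij}^\pm).
\end{equation}
So a model that is robust on $\cD_c$ must fit most probes that are \emph{absent} from $\cD_c$, and cannot afford to fit many of those that are present. Its ordinary risk is then smaller on other datasets than on its own.

To make this precise, fix $c$, $\theta$ and $\eta'>0$. Call site $j$ \emph{improving} for row $i$ if
\[
t_+\ell_{ij}^++t_-\ell_{ij}^-\le t_+\ell_{ic_i}^++t_-\ell_{ic_i}^--2k\eta',
\]
and \emph{strongly improving} if in addition $\ell_{ij}^\pm\le\ell_{ic_i}^\pm$ for both signs.

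\begin{proposition}[Exchange principle]\label{prop:exchange}
Let $r,p>0$ and $h\in\{1,\dots,k\}$. Suppose that whenever $\cR_\delta(\cD_c;\theta)\le r$, there are at least $h$ rows in which all but at most $pq$ sites are improving. Let $\Omega$ be data-independent. Then the fraction of $c\in[q]^k$ for which $\Path_{\eta'}(\cD_c;\Omega)$ contains a model of adversarial risk at most $r$ is at most
\begin{equation}\label{eq:fraction}
(1+r/\eta')\,2^k\,(p+1/q)^h .
\end{equation}
If the hypothesis holds with strongly improving sites, the same bound holds for every monotone $\Omega$.
\end{proposition}

\begin{proof}[Proof sketch]
Choose a robust model $\theta_c$ on the path of each successful dataset. Group the datasets by the ordinary risk of this model, and order each group by the value of the regularizer. No later dataset can be reached from an earlier $\cD_c$ by moves to improving sites, since $\theta_c$ would push the later model off its path. This gives a triangular family of polynomials, whose size is bounded by counting monomials. Appendix~\ref{app:exchange} has the full proof.
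\end{proof}

\subsection{Rejecting data-independent and monotone candidates}

The two parts of Theorem~\ref{thm:main} come from two choices of the probe masses. The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
Let $r$ be the risk to be excluded. For (a), make the positive probes heavy, $t_+=4r$, and the negative probes light, $t_-\approx\rho$ up to a logarithm. The teacher gives up the light probes. By \eqref{eq:conflict}, any model of risk $r$ must also give up most of them, so its ordinary risk on its own probes is at least of order $\rho$. By \eqref{eq:anchors}, typical probes would cost it only $O(t_+r)=O(r^2)$. Most sites are thus improving when $r\ll\sqrt\rho$.

Such a move may increase the loss of a heavy probe, which a monotone regularizer can detect. For (b), take equal masses $t_\pm\approx\rho/(2\log2)$. The teacher predicts $(\frac12,\frac12)$ at the selected sites. Typical probes have loss $O(r)$, so most sites are strongly improving unless one of the selected probes has a comparably small loss. By \eqref{eq:conflict}, arranging this in nearly all rows costs about $t_\pm\log(1/r)\approx\frac12\rho\log_2(1/\rho)$.
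\end{proof}

\subsection{Rejecting non-monotone candidates}

With two classes, the intermediate value theorem lets us move an example without changing its prediction at all. Monotonicity is then unnecessary. The conclusion is weaker, since it concerns one objective and one of its near-minimizers.

\begin{theorem}\label{thm:general}
Let $\varepsilon\in(0,\frac12)$, and let $\rho>0$ be small enough in terms of $\varepsilon$. Let $K=2$ and $d\ge3$, and consider a class of continuous models containing $\cN_6$. Let $J(\cD;\theta)$ be output-based and bounded below. For every norm, every $\delta>0$ and every $\eta>0$, there are a dataset $\cD$ with $\OPT(\cD)\le\rho$ and an $\eta$-minimizer $\theta$ of $J(\cD;\cdot)$ such that
\[
\cR_\delta(\cD;\theta)>(\tfrac12-\varepsilon)\,\rho\log_2(1/\rho).
\]
\end{theorem}

This applies to $J=\cR+\lambda\Omega$ for any $\lambda\ge0$ and any $\Omega$ of the form \eqref{eq:modulated} with $\phi$ bounded below. The proof is in Appendix~\ref{app:general}.

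\section{Matching the lower bounds, and what remains}

Neither the exponent in Theorem~\ref{thm:main}(a) nor the constant in Theorem~\ref{thm:main}(b) can be improved.

\begin{theorem}\label{thm:upper}
Let $K=2$, and let $\Theta$ consist of the two-layer networks with biases, of all finite widths. Fix a norm, a radius $\delta>0$, a compact set $\cX\subset\R^d$, and $\rho>0$ smaller than an absolute constant. There are a data-independent regularizer $\Omega_a$ and a monotone regularizer $\Omega_b$ such that, for every dataset $\cD$ with inputs in $\cX$ and $\OPT(\cD)\le\rho$:
\begin{enumerate}
\item[(a)] every $\rho^2$-minimizer of $\cR+\Omega_a/\rho$ satisfies $\cR_\delta\le5\sqrt\rho\,\log(1/\rho)$;
\item[(b)] every $\rho^2$-minimizer of $\cR+\Omega_b/\rho$ satisfies $\cR_\delta\le\frac12\rho\log_2(1/\rho)+5\rho$.
\end{enumerate}
\end{theorem}

\textbf{Confidence as a certificate.}
Both regularizers favor models whose confidence is capped, and which come close to the cap only at robust points. The monotone regularizer counts the uncertified examples directly. The data-independent one must rely on the cross-entropy to notice them, and this weaker signal is the source of the square root. The proof is in Appendix~\ref{app:upper}.

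\textbf{Limitations and open questions.}
Our results concern the adversarial cross-entropy, the objective studied by \citet{robin}, and not the adversarial classification error. The hard datasets are worst-case constructions with a small mass of conflicting examples. Theorem~\ref{thm:upper} uses unbounded width and makes no claim of computational efficiency, so the true rates for a fixed narrow architecture may be worse than our lower bounds. In the data-independent case we determine the exponent but not the lower-order factors. For non-monotone regularizers with $K\ge3$, we prove only Proposition~\ref{prop:reversal}.

\appendix
\section{Proofs}

\subsection{Technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $n=\lfloor(d-1)/2\rfloor$ and $M=\lfloor(m-2)/4\rfloor$, and index the rows by pairs $i=(b,l)\in[n]\times[M]$. Since $\dim\ker s=d-1\ge2n$, we can choose $2n$ linearly independent vectors $(E_b,F_b)_{b\in[n]}$ in $\ker s$. Complete them to a basis of $\R^d$, and let $E_b^*,F_b^*$ be the corresponding coordinate forms. For a large $\Lambda$, define
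\[
z_{(b,l),j}=\Lambda\bigl(E_b+(lq+j)F_b\bigr),\qquad
\chi=\frac2\Lambda\sum_bE_b^*,\qquad
g_l=\frac1\Lambda\sum_b\bigl(F_b^*-(lq+c_{(b,l)})E_b^*\bigr).
\]
Then $\chi=2$ at every site. Moreover
\[
g_l(z_{(b,l'),j})=(l'q+j)-(lq+c_{(b,l)})
\]
is an integer, and it vanishes exactly when $l'=l$ and $j=c_{(b,l)}$. The forms $g_l\pm\chi/4$ thus take values in $\mathbb{Z}+\frac12$ at the sites.

These forms and $\chi$ have dual norms $O(1/\Lambda)$, uniformly over the finitely many $c$. Fix $\Lambda$ so large that on every $B_{ij}$, each of them differs by at most $\frac14$ from its value at the center. On the compact set $B=\bigcup B_{ij}$ we then have $\chi\in[1,3]$ and $|g_l\pm\chi/4|\ge\frac14$, and the desired logit is
\[
f_+=u\,\one\{\chi>0\}+\sum_{l\in[M]}(v-u)\Bigl(\one\{g_l+\chi/4>0\}-\one\{g_l-\chi/4>0\}\Bigr).
\]
If $g,w$ are linear forms and $|g|\ge\frac14$ on $B$, then for all large enough $W$,
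\[
\sigma(Wg+w)-\sigma(Wg)=w\,\one\{g>0\}\quad\text{on }B,
\]
because both arguments have the sign of $g$ and absolute value above $\varepsilon_0$. Hence $f_+$ requires $2+4M\le m$ neurons. One of them is $\sigma(W\chi)=W\chi$, and it also supplies the logits $-T\chi$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $S\subseteq[q]^k$ be totally ordered. Suppose that each $c\in S$ comes with sets $T_i(c)\subseteq[q]\setminus\{c_i\}$, for $i\in[k]$, such that
\begin{enumerate}
\item[(i)] for every $c'\in S$ later than $c$, there is an $i$ with $c_i'\in T_i(c)$;
\item[(ii)] at least $h$ of the sets $T_i(c)$ have at most $pq$ elements.
\end{enumerate}
Then $|S|\le2^k(p+1/q)^hq^k$.
\end{lemma}

\begin{proof}
Define the real polynomial $P_c(X)=\prod_{i\in[k]}\prod_{j\in T_i(c)}(X_i-j)$. We have $P_c(c)\ne0$, and by (i), $P_c(c')=0$ for every later $c'$. The $P_c$ are therefore linearly independent: a nontrivial combination is nonzero at the last $c$ that has a nonzero coefficient.

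Every monomial of $P_c$ has all its exponents in $[q]$, and by (ii) at least $h$ of them are at most $pq$. There are at most $\binom kh(pq+1)^hq^{k-h}$ such monomials.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exchange}: exchange principle}\label{app:exchange}

Call $c$ successful if there is a $\theta_c\in\Path_{\eta'}(\cD_c;\Omega)$ with $\cR_\delta(\cD_c;\theta_c)\le r$, and fix such a $\theta_c$. Since $0\le\cR\le\cR_\delta$, the integer $\lfloor\cR(\cD_c;\theta_c)/\eta'\rfloor$ takes at most $1+r/\eta'$ values. Let $S$ be the set of successful $c$ sharing one of these values. Order $S$ so that $\Omega(\cD_c;\theta_c)$ is nondecreasing.

For $c\in S$, let $T_i(c)$ consist of the sites $j\ne c_i$ that are not improving for row $i$ under $(c,\theta_c)$. In the monotone case, take those that are not strongly improving. Condition (ii) of Lemma~\ref{lem:count} holds by hypothesis.

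Suppose that (i) fails for some $c$ and a later $c'$. Then $c_i'$ is (strongly) improving in every row where it differs from $c_i$, and there is at least one such row. The anchors are common to both datasets, and the risk is additive over rows. Therefore
\[
\cR(\cD_{c'};\theta_c)\le\cR(\cD_c;\theta_c)-2\eta'<\cR(\cD_{c'};\theta_{c'})-\eta',
\]
where the second inequality holds because $c$ and $c'$ belong to the same set $S$. We also have
\[
\Omega(\cD_{c'};\theta_c)\le\Omega(\cD_c;\theta_c)\le\Omega(\cD_{c'};\theta_{c'}).
\]
Here the first inequality is an equality if $\Omega$ is data-independent. In the monotone case it follows from (M), since $\cD_{c'}$ is obtained from $\cD_c$ by moving probes without increasing any loss of $\theta_c$. The second inequality is the ordering of $S$.

The two displays contradict $\theta_{c'}\in\Path_{\eta'}(\cD_{c'};\Omega)$. So (i) holds, Lemma~\ref{lem:count} bounds $|S|$, and summing over the sets $S$ gives \eqref{eq:fraction}.\qed

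\subsection{Proof of Theorem~\ref{thm:main}: rejection of whole paths}\label{app:main}

Take $q=\lceil\rho^{-2}\rceil$, and let $\cX$ be the set of all anchors and probes. Throughout, $\rho$ is small enough in terms of $\varepsilon$ alone, and $C$ denotes constants that depend only on $\varepsilon$. For a model $\theta$, write $\bar\ell_i=\frac1q\sum_j(\ell_{ij}^++\ell_{ij}^-)$. We use Markov's inequality in two forms. If $\cR_\delta(\cD_c;\theta)\le r$, then by \eqref{eq:anchors} at most $\gamma k$ rows have $\bar\ell_i>4r/\gamma$. In row $i$, at most $q\bar\ell_i/\tau$ sites have $\ell_{ij}^++\ell_{ij}^->\tau$.

\textbf{Data-independent case.}
Set
\[
r=\rho^{1/2+\varepsilon},\qquad t_+=4r,\qquad t_-=t:=\frac{\rho}{8\log(1/\rho)},\qquad \eta'=\frac t{10k}.
\]
Use the teachers with $v=\log(1/\rho)\,\chi$. As $T\to\infty$, the limiting adversarial loss at a selected site is at most $\rho$ for the label $+$, and at most $3\log(1/\rho)+\log2\le4\log(1/\rho)$ for the label $-$. Hence, for every $c$,
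\[
\OPT(\cD_c)\le4r\rho+4(t+1/q)\log(1/\rho)=\rho/2+o(\rho)\le\rho .
\]

Suppose that $\cR_\delta(\cD_c;\theta)\le r$. If $\ell_{ic_i}^-<\frac13$, then by \eqref{eq:conflict} the positive probe of row $i$ contributes at least $(4r/k)\log3>4r/k$ to the adversarial risk. So at most $k/4$ rows are of this kind. At most $k/4$ rows have $\bar\ell_i>16r$.

Consider one of the remaining rows, of which there are at least $k/2$, and let $\tau=t/(40r)$. All but at most $pq$ of its sites satisfy $\ell_{ij}^++\ell_{ij}^-\le\tau$, where $p=16r/\tau=640r^2/t$. Since $t_-\le t_+$, each such site satisfies
\[
t_+\ell_{ij}^++t_-\ell_{ij}^-\le4r\tau=\frac t{10}\le\frac t3-2k\eta'\le t_-\ell_{ic_i}^--2k\eta',
\]
and is therefore improving. For the conclusion below, set $\gamma=\frac12$, $\alpha=\frac12-\varepsilon$ and $\alpha'=2\varepsilon$.

\textbf{Monotone case.}
Choose $\alpha\in(1-2\varepsilon,1)$, with $\alpha<\frac12$ if $\varepsilon>\frac14$. Define $\gamma\in(0,\frac13)$ by $1-3\gamma=(1-2\varepsilon)/\alpha$, and let $\alpha'=1-\alpha$. Set
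\begin{equation}\label{eq:paramb}
r=(\tfrac12-\varepsilon)\rho\log_2(1/\rho),\qquad t_+=t_-=t:=\frac\rho{2\log2}-\rho^2,
\end{equation}
together with $\tau=\rho^\alpha$ and $\eta'=t\tau/k$. The teachers with $v=0$ give $\OPT(\cD_c)\le(2t+1/q)\log2\le\rho$ for every $c$.

Suppose that $\cR_\delta(\cD_c;\theta)\le r$. By \eqref{eq:conflict}, a row with $\min(\ell_{ic_i}^+,\ell_{ic_i}^-)<2\tau$ contributes at least $(t/k)\log(1/(2\tau))$ to the adversarial risk. The fraction of such rows is thus at most
\[
\frac r{t\log(1/(2\tau))}=\frac{1-2\varepsilon}{\alpha}+o(1)\le1-2\gamma .
\]
At most $\gamma k$ rows have $\bar\ell_i>4r/\gamma$.

Consider one of the remaining rows, of which there are at least $\gamma k$. All but at most $pq$ of its sites satisfy $\ell_{ij}^++\ell_{ij}^-\le\tau$, where $p=4r/(\gamma\tau)$. Both losses at the selected site are at least $2\tau$. Moving to such a site therefore lowers each loss by at least $\tau$, and lowers their weighted sum by at least $2t\tau=2k\eta'$. These sites are strongly improving.

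\textbf{Conclusion.}
In both cases, Proposition~\ref{prop:exchange} applies with $h=\lceil\gamma k\rceil$. We also have $\eta'\ge\eta$, so that $\Path_\eta\subseteq\Path_{\eta'}$, and
\[
1+r/\eta'\le Ck\rho^{-\alpha}\log(1/\rho),\qquad p+1/q\le C\rho^{\alpha'}\log(1/\rho).
\]
If $\varepsilon>\frac14$, then $\alpha'>\alpha$ in both cases, and $\alpha'h-\alpha\ge(\alpha'-\alpha)h$. If $\varepsilon\le\frac14$, then $h\ge\gamma md/36\ge\gamma/(36\kappa)$, and taking $\kappa$ small ensures $\alpha'h-\alpha\ge\alpha'h/2$. Either way, $\alpha'h-\alpha\ge\nu h$ for some $\nu>0$ depending only on $\varepsilon$.

Since $k2^k\le4^k\le4^{h/\gamma}$, the fraction \eqref{eq:fraction} is at most
\[
\bigl(C\rho^{\nu}\log^2(1/\rho)\bigr)^h<\rho^{\nu h/2}\le\rho^{\nu\gamma md/72}.
\]
Take $\kappa\le\nu\gamma/72$ in both cases. A union bound over the $N\le\rho^{-\kappa md}$ regularizers leaves a $c$ for which none of the paths contains a model of adversarial risk at most $r$. The dataset $\cD_c$ proves the theorem.\qed

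\subsection{Proof of Theorem~\ref{thm:general}: rejection without monotonicity}\label{app:general}

Take $r,t$ as in \eqref{eq:paramb} and $q=\lceil\rho^{-2}\rceil$. Apply Lemma~\ref{lem:switch} with $m=6$, and keep a single row of sites $(z_j)_{j\in[q]}$. For $j\in[q]$ and $|\zeta|\le\delta/2$, let $\cD_{j,\zeta}$ spread mass $1-2t$ uniformly over the $2q$ anchors, and put mass $t$ on each of $(z_j+\zeta\be,+)$ and $(z_j+\zeta\be,-)$. The teachers with $v=0$ again give $\OPT(\cD_{j,\zeta})\le\rho$.

Choose $(j,\zeta,\theta)$ such that $J(\cD_{j,\zeta};\theta)$ is within $\eta$ of its infimum over all three variables. Then $\theta$ is an $\eta$-minimizer for $\cD_{j,\zeta}$. By (O), it is also an $\eta$-minimizer for every $\cD_{j',\zeta'}$ such that
\begin{equation}\label{eq:same}
\pi(\theta,z_{j'}+\zeta'\be)=\pi(\theta,z_j+\zeta\be).
\end{equation}
If $\cR_\delta(\cD_{j,\zeta};\theta)>r$, we are done. Otherwise, each label has probability at least
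\[
\exp(-r/t)=\rho^{1-2\varepsilon+o(1)}>4r
\]
at $z_j+\zeta\be$. As in \eqref{eq:anchors}, some site $j'$ has probe losses summing to at most $4r$. So $\pi_+\le4r$ at its negative probe and $\pi_+\ge1-4r$ at its positive probe. By continuity, some $\zeta'\in[-\delta/2,\delta/2]$ satisfies \eqref{eq:same}. Both probes of site $j'$ lie within distance $\delta$ of $z_{j'}+\zeta'\be$, and hence
\[
\cR_\delta(\cD_{j',\zeta'};\theta)\ge2t\log\frac1{4r}=(1-o(1))\,\rho\log_2(1/\rho)>r .
\]
The dataset $\cD_{j',\zeta'}$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}: matching regularizers}\label{app:upper}

We use the theorem of \citet{leshno}: if $\sigma$ is continuous and not a polynomial, the span of the functions $x\mapsto\sigma(w\cdot x+b)$ is uniformly dense in the continuous functions on any compact subset of $\R^d$.

Let $\cX_\delta$ be the closed $\delta$-neighborhood of $\cX$. For $\omega\in[2\rho^2,\frac15]$, let $\cC_\omega$ be the set of $\theta$ such that, for both labels $y$,
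\[
\cL(\theta,x,y)\ge\omega\quad\text{for all }x\in\cX_\delta,
\qquad
\cL(\theta,x,y)\le2\omega\ \Rightarrow\ \cL_\delta(\theta,x,y)\le4\omega\quad\text{for all }x\in\cX .
\]
The first condition, applied to the opposite label, gives $\pi_y\ge1-\exp(-\omega)\ge\omega/2$ on $\cX_\delta$. All losses there are thus at most $\Gamma:=\log(2/\omega)$. It follows that
\begin{equation}\label{eq:certificate}
\cR_\delta(\cD;\theta)\le4\omega+\Gamma\,\mathbb{P}_\cD\bigl(\cL(\theta,x,y)>2\omega\bigr)\qquad\text{for all }\theta\in\cC_\omega .
\end{equation}

\begin{lemma}\label{lem:comparator}
Let $\cD$ have inputs in $\cX$ and $\OPT(\cD)\le\rho$, and let $\beta=\rho/(2\log2)$. Some $\theta^*\in\cC_\omega$ has loss at most $\omega+2\rho^2$ on a set of examples of mass at least $1-\beta$.
\end{lemma}

\begin{proof}
Say that two examples conflict if they have opposite labels and their inputs are at distance at most $2\delta$. Fix $\rho'>\rho$ and a model $\theta$ of adversarial risk at most $\rho'$. Give each example the weight $w=\cL_\delta(\theta,x,y)/(2\log2)$. At the midpoint of a conflicting pair, the losses of the two labels sum to at least $2\log2$. The two weights therefore sum to at least $1$.

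Draw $U$ uniformly from $(0,1)$. Delete the positive examples with $w\ge U$ and the negative examples with $w\ge1-U$. No conflict remains, and the expected deleted mass is at most $\rho'/(2\log2)$. There are finitely many sets of examples, so letting $\rho'\downarrow\rho$ gives a conflict-free set of mass at least $1-\beta$.

Let $P$ be the set of its positive inputs. Choose $\xi>0$ such that all its negative inputs are at distance at least $2\delta+4\xi$ from $P$, with the convention $\operatorname{dist}(x,\emptyset)=\infty$. The function
\[
g(x)=\delta+2\xi-\min\{\operatorname{dist}(x,P),\,2\delta+4\xi\}
\]
is $1$-Lipschitz, and $y\,g(x)=\delta+2\xi$ at every retained example.

Let $L(u)=\log(1+\exp(-u))$, which is decreasing and $1$-Lipschitz. Since $\omega+\rho^2<3\omega<\log2$, there is an odd, continuous, nondecreasing function $\psi$ with
\[
L(\psi(u))=3\omega\quad\text{for }u\in[\xi,\delta+\xi],\qquad
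L(\psi(u))=\omega+\rho^2\quad\text{for }u\ge\delta+2\xi .
\]
Choose a network $\theta^*$ whose logit difference $f_+-f_-$ is within $\rho^2$ of $\psi\circ g$ on $\cX_\delta$. There, its loss is within $\rho^2$ of $L(\psi(y\,g(x)))$. The loss is thus at least $\omega$ on $\cX_\delta$, and at most $\omega+2\rho^2$ at the retained examples.

Finally, let $x\in\cX$ satisfy $\cL(\theta^*,x,y)\le2\omega$. Then $L(\psi(y\,g(x)))<3\omega$, so $y\,g(x)>\delta+\xi$. Hence $y\,g>\xi$ on the $\delta$-ball around $x$, and $\cL_\delta(\theta^*,x,y)\le3\omega+\rho^2\le4\omega$. This shows that $\theta^*\in\cC_\omega$.
\end{proof}

In particular, $\cR(\cD;\theta^*)\le\omega+2\rho^2+\beta\Gamma$. We now take $\rho$ small enough for the estimates below.

\textbf{Data-independent case.}
Let $\omega=\sqrt\rho\,\log(1/\rho)$ and $\Omega_a(\theta)=\one\{\theta\notin\cC_\omega\}$. A $\rho^2$-minimizer $\theta$ of $\cR+\Omega_a/\rho$ has objective value at most $\omega+3\rho^2+\beta\Gamma<1/\rho$. So $\theta\in\cC_\omega$, and the nonnegative random variable $\cL(\theta,x,y)-\omega$ has mean at most $\beta\Gamma+3\rho^2$. By Markov's inequality, \eqref{eq:certificate} and $\Gamma\le\frac12\log(1/\rho)$,
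\[
\cR_\delta(\cD;\theta)\le4\omega+\frac{\Gamma(\beta\Gamma+3\rho^2)}\omega\le5\omega .
\]

\textbf{Monotone case.}
Let $\omega=\rho$ and
\[
\Omega_b(\cD;\theta)=\mathbb{P}_\cD\bigl(\cL(\theta,x,y)>2\omega\bigr)+\one\{\theta\notin\cC_\omega\}.
\]
This regularizer is monotone, and $\Omega_b(\cD;\theta^*)\le\beta$. A $\rho^2$-minimizer $\theta$ of $\cR+\Omega_b/\rho$ therefore satisfies
\[
\Omega_b(\cD;\theta)\le\beta+\rho\bigl(\cR(\cD;\theta^*)+\rho^2\bigr)=\beta+O\bigl(\rho^2\log(1/\rho)\bigr)<1 .
\]
So $\theta\in\cC_\omega$, and \eqref{eq:certificate} gives
\[
\cR_\delta(\cD;\theta)\le4\rho+\beta\log(2/\rho)+o(\rho)=\tfrac12\rho\log_2(1/\rho)+\tfrac92\rho+o(\rho),
\]
which is at most $\frac12\rho\log_2(1/\rho)+5\rho$.\qed

\end{document}
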